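\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{\bf Additive graphical models with prescribed interactions and arbitrary marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An additive graphical model records its graph in the zero blocks of the additive precision operator. In contrast to the Gaussian case, a positive definite operator need not be the precision operator of any distribution with the given marginals. We show that the off-diagonal blocks can be prescribed exactly whenever they are inner products of feature maps whose ranges have diameter at most one. The marginals may then be arbitrary binary, categorical or continuous distributions. No further condition is placed on the number of nodes, the number of categories or the degree of the graph, and the variance operator may be nearly singular. The constant one is best possible. We also find a second sharp threshold. If the category probabilities are bounded below and the norm of the variance operator is sufficiently close to one, then feature maps of any fixed radius less than one can be realized, and this fails at radius one.
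\end{abstract}

\section{Introduction}

A graphical model is usually specified by a family of distributions whose parameters can be read as edge weights. For a Gaussian vector the parameter is the precision matrix, and every positive definite matrix is allowed. The additive graphical model of \citet{li2014} is specified differently. For a random vector $X=(X^1,\dots,X^p)^\top$, one forms the covariance operator $\Sigma_{XX}$ of the additive functions of $X$ and its inverse $\Theta_{XX}$. The edge set $\mathcal E$ is given by
\[
(i,j)\notin\mathcal E\ \Leftrightarrow\ \Theta_{X^iX^j}=0 .
\]
\citet{tao2021} developed this model for discrete data, where $\Theta_{XX}$ is called the discrete additive precision operator (DAPO), and estimated it in high dimensions.

This definition does not say which operators occur. The difficulty is visible in the simulations of \citet[Section 6]{tao2021}. To obtain data with a chosen pattern matrix, they threshold a Gaussian vector, and must assume that an entrywise sine transform of the target correlation matrix is positive definite. The resulting variables are binary and symmetric, whereas their model allows many categories and their HIV data contain rare mutations. We therefore ask: \emph{which interactions $\Theta_{X^iX^j}$, $i\ne j$, can be prescribed, and can they be prescribed without regard to the marginals?}

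Related work has mostly concerned covariances. For binary variables the feasible second moments form a cut or correlation polytope \citep{chaganty2006,huber2017}, for which membership is NP-complete \citep{pitowsky1991}. The constructions of \citet{emrich1991} and \citet{qaqish2003} are exact when an auxiliary feasibility condition holds. \citet{kuna2007} realize prescribed pair correlations at low density, under summability conditions. The closest result that we know is the covariance bound of \citet{harshaw2024} for the Gram--Schmidt walk of \citet{bansal2019}: if $M$ is positive definite with diagonal entries at most one, there are random signs with covariance at most $M^{-1}$. This is dimension free, but an inequality does not determine any entry of the precision matrix, and so it does not determine a graph. Matrices similar to the ones we study have also served as approximations, in balanced sampling \citep{deville2005} and in log-determinant relaxations of Markov random fields \citep{wainwright2006}.

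Our main result is an exact existence theorem. Suppose that the interaction between the value $a$ of node $i$ and the value $b$ of node $j$ is an inner product $\langle\varphi_i(a),\varphi_j(b)\rangle$, and that the range of each $\varphi_i$ has diameter at most one. Then, for every choice of marginals, some distribution has precisely these interactions in its precision operator. No larger diameter is possible. Our second result replaces the diameter by the radius, which for binary nodes allows interactions almost four times as large. It requires category probabilities bounded below and a variance operator of norm close to one, and its constant is also sharp. Both conditions are sufficient rather than necessary, and we do not claim an efficient sampler.

The main proof shows that a certain function on a product of simplices is maximized at a vertex. It thereby gives a lower bound for the maximum of a quadratic form, in the spirit of the inequality of \citet{ball2009} for sections of the cube. The number of categories drops out because of a geometric inequality for sets of diameter one (Lemma~\ref{geom}).

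Section~\ref{s2} sets up the problem. Section~\ref{s3} treats arbitrary marginals, and Section~\ref{s4} gives the second threshold. The proofs are collected in the supplementary material that follows.

\section{Interaction patterns}\label{s2}

\subsection{The additive precision operator}

Let $X^i$ have law $\pi_i$, and let $\mathcal A_i$ be the space of mean zero functions in $L^2(\pi_i)$. The additive variance operator $\Sigma_{XX}$ on $\bigoplus_i\mathcal A_i$ has blocks defined by
\[
\langle f,\Sigma_{X^iX^j}g\rangle=\cov[f(X^i),g(X^j)].
\]
Its diagonal blocks are identities. When it has a bounded inverse, the inverse is $\Theta_{XX}$.

Except in Theorem~\ref{general}, $\pi_i$ is a strictly positive distribution on $\{0,\dots,m_i\}$. Let $U_i(a)\in\R^{m_i}$ list the values at $a$ of an orthonormal basis of $\mathcal A_i$, so that
\begin{equation}\label{frame}
U_i(a)^\top U_i(b)=\frac{\mathbf 1\{a=b\}}{\pi_i(a)}-1 .
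\end{equation}
Stack the vectors $U_i(X^i)$ into $U(X)$. In the terminology of \citet{tao2021}, $\cov U(X)$ is the \emph{orthonormal representation} of $\Sigma_{XX}$. Using instead the indicators of the categories $1,\dots,m_i$ gives the \emph{vertex representation}, denoted by $[\,\cdot\,]_{\rm v}$. Subscripts $i,j$ on a matrix always refer to blocks, $\preceq$ is the positive semidefinite order, and the norm of a matrix is its operator norm unless stated otherwise.

\subsection{Patterns and their completions}

\begin{definition}
A \emph{pattern} is a family $\varphi=(\varphi_1,\dots,\varphi_p)$ of bounded measurable maps from the state spaces of the nodes into a separable real Hilbert space. Define $B_if=E[f(X^i)\varphi_i(X^i)]$ for $f\in\mathcal A_i$. The vector $X$ \emph{realizes} $\varphi$ if $\Theta_{XX}$ exists and
\[
\Theta_{X^iX^j}=B_i^*B_j\qquad\text{for all } i\ne j .
\]
We write $\diam\varphi=\max_i\sup_{a,b}\|\varphi_i(a)-\varphi_i(b)\|$, and $\rad\varphi$ for the least $r$ such that the range of each $\varphi_i$ lies in a ball of radius $r$.
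\end{definition}

For discrete nodes we may take the Hilbert space to be Euclidean and regard $B=(B_1,\dots,B_p)$ as a matrix. Put $K=B^\top B$. Since $\varphi_i(a)-E\varphi_i=B_iU_i(a)$, a change of basis shows that realization means
\begin{equation}\label{vertex}
\big([\Theta_{X^iX^j}]_{\rm v}\big)_{ab}=\langle\varphi_i(a)-\varphi_i(0),\ \varphi_j(b)-\varphi_j(0)\rangle,\qquad i\neq j .
\end{equation}
The right side does not involve the marginals. Every symmetric array of off-diagonal blocks has this form, since it can be made positive semidefinite by a choice of diagonal blocks. Only the size of the pattern is at issue.

The diagonal blocks of the DAPO cannot be prescribed as well, because the marginals determine them. This is a block form of covariance selection \citep{dempster1972}.

\begin{lemma}\label{completion}
Let $K$ be symmetric and let $V_1,\dots,V_p$ be positive definite. There is a unique $S\succ0$ such that $S_{ii}=V_i$ for all $i$ and $T=S^{-1}-K$ is block diagonal. It depends smoothly on $K$ and the $V_i$. If $K\succeq0$, and $K_{ii}\prec I$ and $V_i=I$ for all $i$, then the blocks of $T$ satisfy
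\begin{equation}\label{Tbounds}
I-K_{ii}\preceq T_i\preceq I .
\end{equation}
\end{lemma}

We call the solution with $V_i=I$ the \emph{completion} of $K$, or of the pattern. We denote it by $\Sigma$, and write $\Theta=\Sigma^{-1}=T+K$. Thus a vector $X$ with the given marginals realizes $\varphi$ if and only if $\cov U(X)=\Sigma$.

\section{Realization with arbitrary marginals}\label{s3}

\begin{theorem}\label{main}
Suppose that the nodes take finitely many values and $\diam\varphi\le1$. Then, for all strictly positive marginals $\pi_1,\dots,\pi_p$, there is a random vector with these marginals that realizes $\varphi$. If $\diam\varphi<1$, it can be chosen to be a strictly positive Markov random field with pairwise potentials.
\end{theorem}

The conditional independence graph of this field need not be its additive graph. For given blocks \eqref{vertex}, the existence of a pattern of diameter at most one is a semidefinite feasibility problem. The next example shows that the bound cannot be raised.

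\begin{example}
Take two binary nodes with $\varphi_i(a)=sa$ and $\pi_i(1)=\epsilon$. The correlation $\rho$ in the completion solves $-\rho/(1-\rho^2)=s^2\epsilon(1-\epsilon)$. A realization would have
\[
P(X^1=X^2=1)=\epsilon^2+\rho\,\epsilon(1-\epsilon)=\epsilon^2\{1-s^2+o(1)\}\qquad(\epsilon\to0).
\]
For every $s>1$, this is negative when $\epsilon$ is small.
\end{example}

\begin{example}\label{potts}
Let $A$ be any positive semidefinite $p\times p$ matrix with diagonal entries at most one, say $A_{ij}=b_i^\top b_j$. Let each node have $m+1$ categories, and put $\varphi_i(a)=b_i\otimes e_a/\sqrt2$, with $e_0,\dots,e_m$ orthonormal. For any positive marginals, Theorem~\ref{main} gives a distribution with
\[
[\Theta_{X^iX^j}]_{\rm v}=\tfrac12A_{ij}(I_m+\mathbf 1\mathbf 1^\top),\qquad i\ne j .
\]
Its additive graph is exactly the graph of $A$.

The dependence need not be negligible. Since $\Theta\succeq B^\top B$, every realization satisfies $\cov\sum_i\varphi_i(X^i)=B\Sigma B^\top\preceq I$. If all $A_{ij}=1$, the number of nodes in any one category therefore has variance at most $2$, however large $p$ is. For symmetric binary nodes the common correlation is then $\rho=-\{1+o(1)\}/p$. Gaussian thresholding cannot produce this for large $p$, because $\sin(\pi\rho/2)<-1/(p-1)$.
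\end{example}

Thus $\Sigma$ may be nearly singular. On the other hand, $\diam\varphi\le1$ implies $K_{ii}\preceq I/4$, so that $\|\Sigma\|\le4/3$ by \eqref{Tbounds}. Strong positive dependence lies outside the theorem.

There is also a criterion for a complete candidate operator. Let $\Sigma\succ0$ have identity diagonal blocks, let $D$ be the block diagonal part of $\Theta=\Sigma^{-1}$, and put
\[
R=I-D^{-1/2}\Theta D^{-1/2}.
\]
For binary nodes, the off-diagonal entries of $R$ are the partial correlations.

\begin{corollary}\label{spectral}
Suppose that $\pi_i(a)\ge\pi_0>0$ for all $i,a$. If $\lambda_{\max}(R)\le\pi_0/(2+\pi_0)$, then $\Theta$ is the orthonormal representation of the DAPO of a distribution with these marginals.
\end{corollary}

No bound on the negative eigenvalues of $R$ is needed. For uniform marginals on $m+1\ge3$ categories the threshold is $1/(2m+3)$, and it cannot be raised above $1/m$. Indeed, if $p=2$ and $\Sigma_{12}=-\rho I_m$ with $0<\rho<1$, then $\lambda_{\max}(R)=\rho$, while $P(X^1=X^2=0)$ would equal $(1-\rho m)/(m+1)^2$.

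Since Theorem~\ref{main} is uniform in the number of categories and in their probabilities, it passes to continuous and mixed data.

\begin{theorem}\label{general}
Let $\pi_1,\dots,\pi_p$ be Borel probability measures on Polish spaces. If $\diam\varphi\le1$, there is a random vector with these marginals that realizes $\varphi$.
\end{theorem}

For instance, let $A$ be as in Example~\ref{potts} and let $k(s,t)=\exp\{-(s-t)^2\}$. The kernels $\frac12A_{ij}k(s,t)$ come from a pattern of diameter at most one. After centering, they are therefore the off-diagonal kernels of an additive precision operator on the full $L^2$ spaces, for any marginals on the real line.

\section{A second threshold}\label{s4}

The obstruction to a larger diameter came from rare categories. When these are excluded and $\|\Sigma\|$ is close to one, the threshold is governed by the radius.

\begin{theorem}\label{radius}
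For every $r<1$ and $\pi_0>0$ there is $\delta>0$, not depending on $p$, with the following property. Suppose that $\pi_i(a)\ge\pi_0$ for all $i,a$, that $\rad\varphi\le r$, and that the completion satisfies $\|\Sigma\|\le1+\delta$. Then some random vector with these marginals realizes $\varphi$.
\end{theorem}

Again there is no lower bound on the eigenvalues of $\Sigma$. For symmetric binary nodes the theorem takes the following form.

\begin{corollary}\label{binary}
For every $\epsilon>0$ there is $\delta>0$ such that every positive definite correlation matrix with $\|\Sigma\|\le1+\delta$ and $\max_i(\Sigma^{-1})_{ii}\le2-\epsilon$ is the correlation matrix of symmetric binary variables.
\end{corollary}

The second condition says that the squared multiple correlation of each node with the others stays below $1/2$ by a fixed margin. Both results are sharp.

\begin{example}
Let $p\geq3$ be odd, let each node be uniform on $\{-1,1\}$, and put $\varphi_i(a)=a$, so that $\rad\varphi=1$. By symmetry $\Theta=tI+\mathbf 1\mathbf 1^\top$, and $\tr\Sigma=p$ gives $(p-1)/p<t<1$. Hence $\|\Sigma\|\to1$ as $p\to\infty$, and $\Theta_{ii}<2$. But $\mathbf 1^\top\Sigma\mathbf 1=p/(t+p)<1$, whereas a centered sum of an odd number of signs has variance at least one. So Theorem~\ref{radius} fails for $r=1$, and Corollary~\ref{binary} fails for $\epsilon=0$.
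\end{example}

\appendix
\section*{Supplementary material}

We write $\langle\cdot,\cdot\rangle$ for the trace inner product of matrices and $|\cdot|$ for the Euclidean norm.

\section{Three lemmas}

\begin{proof}[Proof of Lemma~\ref{completion}]
Let $V$ be block diagonal with blocks $V_i$. On the symmetric block diagonal matrices $T$ with $T+K\succ0$, the function $\langle V,T+K\rangle-\log\det(T+K)$ is strictly convex and has compact sublevel sets. Its unique critical point is characterized by $((T+K)^{-1})_{ii}=V_i$. The linear map
\begin{equation}\label{linear}
G\longmapsto\big((SGS)_{ii}\big)_{i=1}^p
\end{equation}
on symmetric block diagonal matrices is invertible, because $\tr(GSGS)>0$ for $G\neq0$. Smoothness follows from the implicit function theorem.

Under the additional assumptions, $(S^{-1})_{ii}\succeq S_{ii}^{-1}=I$, so $T_i\succeq I-K_{ii}\succ0$. Then $S\preceq T^{-1}$, and the diagonal blocks give $T_i\preceq I$.
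\end{proof}

For the rest of this section assume $\diam\varphi\le1$. The nonzero eigenvalues of $K_{ii}=B_i^\top B_i$ are those of $B_iB_i^\top=\cov\varphi_i(X^i)$. They are at most $1/4$, the largest variance of a variable confined to an interval of length one. On $[0,1/4]^2$ define
\[
\omega(s,t)=\frac{t}{1-s-t/(1-t)},\qquad h(t)=\omega(t,t).
\]
The denominator is positive, $h(t)\ge t$, and $\partial_s\partial_t\omega\ge0$. The last property gives
\begin{equation}\label{super}
\omega(s,t)+\omega(t,s)\le h(s)+h(t).
\end{equation}

\begin{lemma}\label{geom}
Fix a node $i$. Let $(u_\beta)$ be an orthonormal basis of $\mathcal A_i$ consisting of eigenfunctions of $K_{ii}$, with eigenvalues $\kappa_\beta$. Then
\[
\sum_\beta h(\kappa_\beta)u_\beta(a)^2<1\qquad\text{for every category }a.
\]
\end{lemma}

\begin{proof}
The vector $\psi(a)=(\sqrt{\kappa_\beta}\,u_\beta(a))_\beta$ is an isometric copy of $\varphi_i(a)-E\varphi_i$. It has mean zero and covariance $C=\diag(\kappa_\beta)$. Each $\psi(a)$ is within distance one of every point in the convex hull of the range of $\psi$.

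Put $c_0(t)=1$ and $c_{n+1}(t)=1+tc_n(t)^2$. We claim that $|c_n(C)\psi(a)|\le1$ for all $a$. For $n=0$ this holds because $0$ is in the convex hull. If it holds for $n$, then for fixed $a$ the numbers
\[
\pi_i(b)\big\{1-\psi(b)^\top c_n(C)^2\psi(a)\big\}
\]
are nonnegative by the Cauchy--Schwarz inequality, and they sum to one. The average of $\psi(b)$ with these weights is $-Cc_n(C)^2\psi(a)$. Its distance from $\psi(a)$ is $|c_{n+1}(C)\psi(a)|$, which proves the claim.

For $0\le t\le1/4$, the sequence $c_n(t)$ increases to a limit $c=c(t)\le2$ with $c=1+tc^2$. Therefore $\sum_\beta\kappa_\beta c(\kappa_\beta)^2u_\beta(a)^2\le1$. Now $1/c=1-tc$, so that $1/c^2=1-t-tc$, and $c>1/(1-t)$ when $t>0$. Hence $h(t)<tc(t)^2$ for $t>0$. As $h(0)=0$, the strict inequality follows.
\end{proof}

The next lemma controls the response of the completion to a change of the marginals. We identify a vector $f_i\in\R^{m_i}$ with the function $a\mapsto f_i^\top U_i(a)$, and put
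\[
M_i(f_i)=E\big[f_i(X^i)\,U_i(X^i)U_i(X^i)^\top\big].
\]

\begin{lemma}\label{key}
Let $f=(f_1,\dots,f_p)\ne0$, and let $G$ be the symmetric block diagonal matrix with $(\Sigma G\Sigma)_{ii}=-M_i(f_i)$ for all $i$. Then $H=T^{-1}-\Sigma$ is positive semidefinite, and
\[
\tr(\Sigma GHG)<f^\top\Theta f .
\]
\end{lemma}

\begin{proof}
Write $M_i=M_i(f_i)$ and $e=\tr(\Sigma GHG)$. From $\Theta=T+K$ we obtain
\begin{equation}\label{H}
H=T^{-1}K\Sigma=\Sigma K\Sigma+\Sigma KT^{-1}K\Sigma\succeq0 .
\end{equation}
Let $W=B\Sigma G\Sigma$, with column blocks $W_i$. The diagonal blocks of the identity $T\Sigma G\Sigma+B^\top W=G\Sigma$ are
\begin{equation}\label{G}
G_i=-T_iM_i+B_i^\top W_i .
\end{equation}
Define
\[
a_i=\tr(W_iT_iW_i^\top),\quad b_i=\tr(W_i^\top B_iT_i^{-1}B_i^\top W_i),\quad d_i=-\tr(M_iB_i^\top W_i).
\]
The first expression in \eqref{H}, together with the transpose of \eqref{G}, gives
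\[
e=\sum_i\tr(G_iT_i^{-1}B_i^\top W_i)=\sum_i(d_i+b_i).
\]
The second expression gives
\[
e=\tr(W\Theta W^\top)+\sum_i\tr(T_i^{-1}B_i^\top W\Theta W^\top B_i)\ge\sum_i(a_i+b_i).
\]
Here we used $\Theta\succeq T$ in the first term. In the $i$-th summand we used $v^\top\Theta v\ge v_i^\top\Sigma_{ii}^{-1}v_i=|v_i|^2$. Subtracting this inequality from twice the preceding identity yields
\begin{equation}\label{local}
e\le\sum_i(2d_i+b_i-a_i).
\end{equation}

We bound each summand. Fix $i$ and use the basis of Lemma~\ref{geom}. The nonzero columns of $B_i$ are $\sqrt{\kappa_\beta}\,n_\beta$, with $n_\beta$ orthonormal. Let $w_{\beta\alpha}$ be the inner product of $n_\beta$ with column $\alpha$ of $W_i$, and put $w_{\beta\alpha}=0$ if $\kappa_\beta=0$. Write $M_{\alpha\beta}$ for the entries of $M_i$. Since $T_i\succeq I-K_{ii}$,
\begin{align*}
2d_i+b_i-a_i
&\le\sum_{\alpha,\beta}\Big\{-2\sqrt{\kappa_\beta}\,M_{\alpha\beta}w_{\beta\alpha}-\Big(1-\kappa_\alpha-\frac{\kappa_\beta}{1-\kappa_\beta}\Big)w_{\beta\alpha}^2\Big\}\\
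&\le\sum_{\alpha,\beta}\omega(\kappa_\alpha,\kappa_\beta)M_{\alpha\beta}^2
\ \le\ \sum_\beta h(\kappa_\beta)\sum_\alpha M_{\alpha\beta}^2 .
\end{align*}
The second step maximizes over each $w_{\beta\alpha}$, and the third uses \eqref{super} and the symmetry of $M_i$.

By Parseval's identity, $\sum_\alpha M_{\alpha\beta}^2=E(f_i^2u_\beta^2)-\{E(f_iu_\beta)\}^2$. Lemma~\ref{geom} and $h(t)\ge t$ now give
\[
2d_i+b_i-a_i\le Ef_i^2-\sum_\beta\kappa_\beta\{E(f_iu_\beta)\}^2=f_i^\top(I-K_{ii})f_i,
\]
with strict inequality if $f_i\ne0$. By \eqref{local} and \eqref{Tbounds}, $e<f^\top Tf\le f^\top\Theta f$.
\end{proof}

\section{Proofs for Section~\ref{s3}}

\begin{proof}[Proof of Theorem~\ref{main}]
\emph{Step 1: varying the marginals.} Let $\mathcal P$ be the product of the probability simplices of the nodes. Its vertices are the indicator vectors $\iota(x)$ of the configurations $x$. For $y\in\mathcal P$, delete the categories of probability zero, and form $U$, $B$ and the completion $\Sigma$ for the marginals $y$. A constant node contributes a block of size zero.

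Let $J$ be block diagonal, where row $a$ of $J_i$ is $y_i(a)U_i(a)^\top$, or zero for a deleted category. Then $J$ is injective, and \eqref{frame} gives $\iota(x)-y=JU(x)$ on the support. Hence $V=JJ^\top$ has blocks $\diag(y_i)-y_iy_i^\top$. Also $B=\Phi J$, where $\Phi$ has columns $\varphi_i(a)$. Define
\[
Q(y)=J\Sigma J^\top .
\]

This function is continuous on all of $\mathcal P$. Indeed, write $V^{1/2}=JO^\top$, where $O$ is block diagonal with orthonormal columns. By uniqueness, the completion of $V^{1/2}\Phi^\top\Phi V^{1/2}$ is $\bar\Sigma=O\Sigma O^\top+I-OO^\top$. Its size does not depend on $y$, it is continuous by Lemma~\ref{completion}, and $Q(y)=V^{1/2}\bar\Sigma V^{1/2}$. Note that $Q=0$ at the vertices.

We shall show that, for every vector $\ell$ and symmetric matrix $\Lambda_0$, the function
\[
F(y)=\ell^\top y+\langle\Lambda_0,\ Q(y)+yy^\top\rangle
\]
attains its maximum over $\mathcal P$ at a vertex. By the separation theorem, $(\pi,Q(\pi)+\pi\pi^\top)$ is then a convex combination of the points $(\iota(x),\iota(x)\iota(x)^\top)$. The weights define a law with marginals $\pi$ and $\cov\iota(X)=Q(\pi)$. Since $J$ is injective, $\cov U(X)=\Sigma$, as required.

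\emph{Step 2: coordinates on a face.} Among the maximizers of $F$, choose $y$ in a face of smallest dimension, and suppose that this dimension is positive. From now on $J,K,\Sigma,\Theta,T$ refer to $y$. The relative interior of the face consists of points $y+Jf$, with marginals $y_i(a)\{1+f_i(a)\}$. Under these marginals $U_i$ has mean $f_i$ and second moment $I+M_i(f_i)$. A block diagonal change of basis shows that $Q(y+Jf)=JS(f)J^\top$, where $S(f)$ is the matrix of Lemma~\ref{completion} with
\[
S(f)_{ii}=I+M_i(f_i)-f_if_i^\top,\qquad S(f)^{-1}-K\ \text{ block diagonal}.
\]
Consequently, with $\Lambda=J^\top\Lambda_0J$,
\[
F(y+Jf)=(\text{an affine function of }f)+\langle\Lambda,\ S(f)+ff^\top\rangle .
\]
The diagonal blocks of $S(f)+ff^\top$ are affine in $f$. We may thus add any symmetric block diagonal matrix to $\Lambda$, changing only the affine term. Since \eqref{linear} is invertible, we can arrange that $C=\Sigma\Lambda\Sigma$ has zero diagonal blocks.

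\emph{Step 3: a direction of positive curvature.} If $\Lambda=0$, then $F$ is affine on the face and has an interior maximum. It is then constant on the face, contrary to the choice of $y$. Otherwise $C$ is nonzero with trace zero, so it has a positive eigenvalue. Hence
\[
\lambda=\lambda_{\max}(\Sigma^{1/2}\Lambda\Sigma^{1/2})>0,\qquad C\preceq\lambda\Sigma .
\]
Choose $f\ne0$ with $f^\top\Lambda f=\lambda f^\top\Theta f$. Expand $S(tf)^{-1}=\Theta+tG+t^2G'+o(t^2)$, where $G$ and $G'$ are symmetric and block diagonal. Then
\[
S(tf)=\Sigma-t\,\Sigma G\Sigma+t^2\,\Sigma(G\Sigma G-G')\Sigma+o(t^2),
\]
and in particular $(\Sigma G\Sigma)_{ii}=-M_i(f_i)$. The matrix $C$ is orthogonal to the block diagonal matrices $G'$ and $GT^{-1}G$. The coefficient of $t^2$ in $F(y+tJf)$ is therefore
\[
f^\top\Lambda f+\langle C,G\Sigma G\rangle
=\lambda f^\top\Theta f-\langle C,GHG\rangle
\ge\lambda\{f^\top\Theta f-\tr(\Sigma GHG)\}.
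\]
This is positive by Lemma~\ref{key}, which contradicts the maximality of $y$. The first assertion follows.

\emph{Step 4: strict positivity.} Return to the marginals $\pi$ and suppose $\diam\varphi<1$. Let $\Sigma'\succ0$ have identity diagonal blocks, with $\|\Sigma'^{-1}-\Theta\|\le\epsilon$. It is the completion of
\[
K'=K+\Sigma'^{-1}-\Theta+\epsilon I\succeq0 .
\]
Write $K'=B'^\top B'$. For small $\epsilon$ the pattern $B_i'U_i(a)$ has diameter at most one, so $\Sigma'$ is attained. Apply this to $\Sigma'=(\Sigma-sI)/(1-s)$ for a small $s>0$, and mix the resulting law with the product law, giving the latter weight $s$. This realizes $\varphi$ with full support. The law of maximum entropy with the same two-node marginals then has full support, and by Lagrange multipliers its logarithm is a sum of functions of at most two nodes.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{spectral}]
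Let $\lambda=\lambda_{\max}(R)\in[0,1)$. Then $K=\Theta-(1-\lambda)D$ is positive semidefinite, and its completion is $\Sigma$. The diagonal blocks of $\Sigma\preceq(1-\lambda)^{-1}D^{-1}$ give $\Theta_{ii}\preceq(1-\lambda)^{-1}I$. Hence $K_{ii}\preceq\lambda(1-\lambda)^{-1}I$. Write $K=B^\top B$ and put $\varphi_i(a)=B_iU_i(a)$. By \eqref{frame}, $|U_i(a)-U_i(b)|^2\le2/\pi_0$, so
\[
(\diam\varphi)^2\le\frac{2\lambda}{(1-\lambda)\pi_0}\le1 .
\]
Theorem~\ref{main} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{general}]
On each state space take a refining sequence of finite partitions that generates the Borel sets. Let $\varphi_i^n$ be the conditional expectation of $\varphi_i$ given the $n$-th partition, ignoring null cells. Then $\diam\varphi^n\le1$, and martingale convergence gives $B_i^n\to B_i$ in Hilbert--Schmidt norm.

Apply Theorem~\ref{main} to the cell labels. Given the labels, draw each coordinate independently from $\pi_i$ conditioned on its cell. The resulting law $P^n$ has marginals $\pi_i$. Its variance operator $\Sigma^n$ is the direct sum of the finite solution and an identity. By \eqref{Tbounds},
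\[
(\Sigma^n)^{-1}=T^n+(B^n)^*B^n,\qquad 0\preceq I-T_i^n\preceq K_{ii}^n\preceq I/4 .
\]
Thus $I-T_i^n=(K_{ii}^n)^{1/2}C_i^n(K_{ii}^n)^{1/2}$ with $0\preceq C_i^n\preceq I$. Along a subsequence each $C_i^n$ converges in the weak operator topology. Since $(K_{ii}^n)^{1/2}$ converges in norm to a compact operator, $T^n$ converges in norm to a block diagonal $T\succeq3I/4$. Hence $\Sigma^n\to(T+B^*B)^{-1}$ in norm.

The laws $P^n$ are tight, so a further subsequence converges weakly to a law with the same marginals. The covariances of bounded continuous functions of the nodes converge. Such functions are dense in $L^2(\pi_i)$, so the limit law has variance operator $(T+B^*B)^{-1}$.
\end{proof}

\section{Proofs for Section~\ref{s4}}

We first need the covariance bound for the Gram--Schmidt walk \citep{bansal2019,harshaw2024}, in a form for products of polytopes. For $M\succ0$ and a subspace $L$, define the symmetric matrix $M^L$ by
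\[
u^\top M^Lu=\max_{b\in L}\,(2u^\top b-b^\top Mb).
\]
It is the inverse of the compression of $M$ to $L$, and it increases with $L$.

\begin{lemma}\label{round}
Let $M\succ0$, and suppose that each polytope $\Delta_i$ lies in a ball of radius $\rho$ for the norm defined by $M_{ii}$. Let $x\in\prod_i\Delta_i$, and let $L$ be the direction space of the smallest face containing $x$. There is a random vertex $Z$ with $EZ=x$ and $\cov Z\preceq\rho^2M^L$.
\end{lemma}

\begin{proof}
Assume $\rho=1$. Let $s_k(x)\in[0,1]$ be the squared distance from $x_k$ to the center of its ball, and let $L_k=\{u\in L:u_k=0\}$. We prove by induction on $\dim L$ that, for each $k$, there is such a $Z$ with
\[
\cov Z\preceq M^L-s_k(x)(M^L-M^{L_k}).
\]
The case $L=0$ is trivial. If $L_k=L\neq0$, the assertion follows from the assertion for any $k'$ with $L_{k'}\ne L$. So assume $L_k\neq L$, and choose $0\ne u\in L$ that is $M$-orthogonal to $L_k$. This vector is an $M$-orthogonal projection of $(0,\dots,u_k,\dots,0)\in L$. Therefore
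\[
uu^\top\preceq(u^\top Mu)(M^L-M^{L_k})\preceq(u_k^\top M_{kk}u_k)(M^L-M^{L_k}).
\]
Move to $x+\xi u$, where $\xi$ has mean zero and takes the two values that reach the relative boundary of the face. Apply the induction hypothesis there. Both subspaces can only shrink, and the mean of $s_k$ increases by $E\xi^2\,u_k^\top M_{kk}u_k$. This increase pays for the covariance $E\xi^2\,uu^\top$ of the step.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{radius}]
We use small parameters $c,\tau,\delta$, chosen in this order. Constants in $O(\cdot)$ depend only on $r$ and $\pi_0$. The symbol $o(1)$ denotes a quantity that tends to zero when first $\delta\to0$ and then $\tau\to0$, uniformly over all data satisfying the hypotheses. For a centered random vector put $\|\xi\|_*=\|\cov\xi\|^{1/2}$; this satisfies the triangle inequality.

\emph{Step 1: preliminaries.} Let $\Delta_i$ be the simplex with vertices $U_i(a)$. The barycentric coordinates of a point $x_i$ are $\pi_i(a)\{1+U_i(a)^\top x_i\}$. A centered random vertex therefore has law $\pi_i$. Since $|U_i(a)|^2$ and $m_i$ are at most $1/\pi_0$, the simplex contains $[-\pi_0,\pi_0]^{m_i}$.

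We have $K_{ii}\preceq r^2I$, so \eqref{Tbounds} gives $\Theta_{ii}\preceq I+K_{ii}\preceq2I$. Put
\[
K'=\Theta-(1-\delta)I\succeq0,\quad \epsilon=\frac{\pi_0(1-r^2)}8,\quad M=\epsilon I+K',\quad r_1=\frac{1+r^2}2 .
\]
Then $M\succeq\epsilon\Theta$ and $M_{ii}\preceq K_{ii}+(\epsilon+\delta)I$. The center of a ball containing the range of $\varphi_i$ may be taken in the convex hull of that range, and $\Delta_i$ has squared Euclidean diameter at most $2/\pi_0$. For $\delta\le\epsilon$, it follows that $\Delta_i$ has squared $M_{ii}$-radius at most $r_1$.

Let $\Pi=\Pi_0$ be the spectral projection of $\Theta$ for $(1+\sqrt\delta,\infty)$. For $k\ge1$, let $\Pi_k$ be the one for $(2^k,\infty)$. The matrix $I-(1-\delta)\Sigma$ has diagonal entries $\delta$ and dominates $\sqrt\delta\,\Pi/2$. Also $\Pi_k\preceq\Pi$ and $\Pi_k\preceq2^{-k}\Theta$. Hence the diagonal entries of $\Pi_k$ are at most
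\begin{equation}\label{lev}
\min(2\sqrt\delta,\,2^{1-k})\le2\delta^{1/4}2^{-k/2}.
\end{equation}

\emph{Step 2: separation.} The matrices $\cov Z$, for centered random vertices $Z$ of $\prod_i\Delta_i$, form a compact convex set. It suffices to find, for each symmetric $\Lambda$, such a $Z$ with $\langle\Lambda,\cov Z-\Sigma\rangle\ge0$. Adding a block diagonal matrix to $\Lambda$ does not affect this inequality. Choose the addition to minimize the trace norm $\|\tilde\Lambda\|_1$ of $\tilde\Lambda=\Sigma^{1/2}\Lambda\Sigma^{1/2}$. By duality there is a symmetric $Y$ with
\[
\|Y\|\le1,\qquad\langle\tilde\Lambda,Y\rangle=\|\tilde\Lambda\|_1,
\]
such that $Y'=\Sigma^{1/2}Y\Sigma^{1/2}$ has zero diagonal blocks. Let $\Gamma_0$ minimize $\langle\tilde\Lambda,\Gamma\rangle$ over $0\preceq\Gamma\preceq r_1\Pi$. We shall construct $Z$ with
\begin{equation}\label{goal}
\cov(\Theta^{1/2}Z)=I+cY-\Gamma_0+\Gamma+O(c^2)+o(1)
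\end{equation}
for some $0\preceq\Gamma\preceq r_1\Pi$. Then $\langle\Lambda,\cov Z-\Sigma\rangle\ge\{c-O(c^2)-o(1)\}\|\tilde\Lambda\|_1$, which is nonnegative for suitable $c,\tau,\delta$.

\emph{Step 3: an approximate solution.} Let $g\sim N(0,I+c\,\mathrm e\,\pi_0^{-2}Y')$ and put $\chi=\pi_0\sin g$, entrywise. Then $\chi_i\in\Delta_i$. For standard normal variables with correlation $\rho$, the covariance of their sines is $\mathrm e^{-1}\sinh\rho$. The operator norm is submultiplicative for entrywise products, so the off-diagonal blocks of $\cov\chi$ form the matrix $cY'+O(c^2)$.

Cut the circle $\R/\mathbb Z$ into consecutive arcs whose lengths are the barycentric coordinates of $\chi_i$. Independently for each $i$, place a window of length $\tau$ uniformly on the circle. Let $z_i\in\Delta_i$ have as barycentric coordinates the fractions of the window in the respective arcs. Given $g$, the $z_i$ are independent with means $\chi_i$. Each is centered, and is a vertex except with probability $O(\tau)$, so $\cov z_i=I+O(\tau)$. Thus
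\[
\cov z=I+cY'+O(c^2)+o(1).
\]

Let $\zeta$ be an independent centered Gaussian vector with covariance $\Pi(I+cY)\Pi-\Gamma_0$, which is positive semidefinite for $c\le1-r_1$. Put
\[
v=(I+c\Pi Y)(I-\Pi)z+\zeta,\qquad y=(I-\Pi)z+\Sigma^{1/2}\Pi v .
\]
Since $\Theta=I+o(1)$ on the range of $I-\Pi$, multiplying out gives
\begin{equation}\label{v}
\cov v=I+cY-\Gamma_0+O(c^2)+o(1),\qquad\|\Theta^{1/2}y-v\|_*=o(1).
\end{equation}
Generate the window positions by applying the normal distribution function to independent standard normal variables. Then $\xi_0=y-z$ is a centered, $O(1/\tau)$-Lipschitz function of a standard Gaussian vector, with values in the range of $\Pi$.

\emph{Step 4: returning to the simplices.} We use repeated truncation, as \citet{lyubarskii2010} do, here with a different projection in each round. Let $\eta_k=\tau\pi_02^{-k/8}/30$. For $k\geq0$, obtain $a_k$ by truncating the entries of $\Pi_k\xi_k$ to $[-\eta_k,\eta_k]$ and subtracting the mean. Put $\xi_{k+1}=\Pi_k\xi_k-a_k$. Up to a constant, $\xi_{k+1}$ is the soft thresholding of $\Pi_k\xi_k$. Thus every $\xi_k$ is centered, and its Lipschitz constant is at most that of $\xi_0$.

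By \eqref{lev} and Gaussian concentration, each entry of $\Pi_k\xi_k$ exceeds $\eta_k$ in absolute value with probability at most
\[
q_k=2\exp(-b\,\delta^{-1/4}2^{k/4}),
\]
where $b>0$ depends only on $r,\pi_0,\tau$. Only the rows belonging to these entries survive in the Jacobian of $\xi_{k+1}$. The Gaussian Poincar\'e inequality, applied to each linear functional of $\xi_{k+1}$, gives $\|\xi_{k+1}\|_*^2=O(q_k/\tau^2)$.

Since $\Pi_k=0$ for large $k$, we have the finite decomposition
\[
y-z-\sum_{k\ge0}a_k=\sum_{k\ge1}(I-\Pi_k)\xi_k .
\]
After multiplication by $\Theta^{1/2}$, the right side has $\|\cdot\|_*$-norm at most $\sum_{k\ge1}2^{k/2}\|\xi_k\|_*=o(1)$. The entries of $\sum_ka_k$ are bounded by $2\sum_k\eta_k\le\tau\pi_0$. Hence the centered vector $x=(1-\tau)(z+\sum_ka_k)$ satisfies
\begin{equation}\label{x}
x_i\in(1-\tau)z_i+\tau\Delta_i,\qquad\|\Theta^{1/2}x-v\|_*=o(1).
\end{equation}

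\emph{Step 5: two roundings.} Condition on everything constructed so far. Apply Lemma~\ref{round} to $x$, using the simplex $(1-\sqrt\tau)z_i+\sqrt\tau\Delta_i$ when $z_i$ is a vertex, and the point $\{x_i\}$ otherwise. Call the result $x'$. The added covariance is at most $\tau M^{-1}\preceq(\tau/\epsilon)\Sigma$. When $z_i$ is a vertex, \eqref{x} shows that $x_i'=z_i$ with conditional probability at least $1-\sqrt\tau$. So each $x_i'$ fails to be a vertex of $\Delta_i$ with probability at most $\eta$, for some $0<\eta=O(\sqrt\tau)$.

Apply Lemma~\ref{round} again, to $x'$ and the simplices $\Delta_i$, and call the result $Z$. It is centered, and $\cov Z=\cov x'+\Gamma'$ with $0\preceq\Gamma'\preceq r_1EM^L$. For any vectors $u,w$, the inequality $b^\top K'b\ge2w^\top K'b-w^\top K'w$ gives
\[
u^\top M^Lu\le w^\top K'w+\epsilon^{-1}\sum_{i:\ x_i'\text{ not a vertex}}|(u-K'w)_i|^2 .
\]
Taking expectations with $w=\{(\epsilon/\eta)I+K'\}^{-1}u$, we obtain
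\[
\tilde\Gamma:=\Theta^{1/2}\Gamma'\Theta^{1/2}\preceq r_1\Theta\{(\epsilon/\eta)I+K'\}^{-1}.
\]
For small $\tau$ the right side is at most $r_1I$, and it is $O(\eta)$ on the range of $I-\Pi$. Since $\tilde\Gamma\succeq0$, it follows that $\tilde\Gamma=\Gamma+o(1)$, where $\Gamma=\Pi\tilde\Gamma\Pi$ lies between $0$ and $r_1\Pi$. Together with \eqref{v} and \eqref{x}, this proves \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{binary}]
Assume $\epsilon<1$ and $\delta\le\epsilon/2$. Write $\Sigma^{-1}-(1-\delta)I=B^\top B$, and let $\varphi_i(\pm1)=\pm B_i$. This pattern has completion $\Sigma$ and squared radius at most $1-\epsilon/2$. Apply Theorem~\ref{radius} with $\pi_0=1/2$.
\end{proof}

\end{document}
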